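# Branching on Events or on Locations: Tight Bounds for the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaul et al. proposed two mixed-integer formulations of the dial-a-ride problem with the same linear programming relaxation. One has a binary variable for each arc between two vehicle states (events). The other aggregates these into far fewer binary variables for arcs between locations. We determine how far apart their smallest branch-and-bound trees can be when no cuts are added.

Let $\beta_E$ and $\beta_L$ be the respective numbers of leaves. For $n$ requests and vehicle capacity $Q\ge2$, we prove $\beta_E\le\beta_L^{\,1+\log_\lambda n}$, where $\lambda>1$ solves $\lambda^Q=\lambda+1$. For every fixed $Q$, this exponent is optimal up to an additive $O(\log\log n)$, even if all time windows are single points. Aggregation thus gives at most a quasi-polynomial saving, but it can lose much more. We construct instances with $\beta_E=2$ and $\beta_L=2^{\Omega(n\log n)}$. With single-point windows, we construct instances with $\beta_E=2$ that need $2^{\Omega(n)}$ leaves even under arbitrary integer disjunctions on location arcs. Both bounds are optimal up to the constant in the exponent.

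## 1 Introduction

In the dial-a-ride problem (DARP), a fleet of shared vehicles carries customers between given locations at minimum routing cost, subject to seat capacities, time windows and ride time limits. It is the basic planning model for ridepooling. The effort of solving it by mixed-integer linear programming (MILP) depends both on the linear programming (LP) relaxation and on the variables available for branching.

Gaul, Klamroth, Pfeiffer, Schulz and Stiglmayr (2025) give two models that isolate the second factor. Their *location-augmented-event-based* (LAEB) formulation has $O(n^{Q+1})$ binary variables. Each records a move of a vehicle together with the customers on board. Their *aggregated* (ALAEB) formulation has the same relaxation, but only $O(n^2)$ binary variables, which record the move alone.

The aggregation was introduced in the hope of smaller search trees. Gaul et al. point out that it is unclear whether fewer variables or more informative variables should win, and compare the models experimentally. LAEB was faster in their tests. In this paper, we settle the comparison in the worst case, with the best possible branching decisions on both sides.

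### 1.1 Related Work

Location-based models are due to Cordeau (2006) and Ropke et al. (2007). The event-based graph was introduced by Gaul et al. (2022). Golak and Schulz (2026) recently strengthened LAEB by ride time inequalities. The preprint of Gaul et al. (2025), whose numbering we use, claimed that the relaxation is integral for single-point time windows. Its authors have withdrawn that claim, so branching matters in this case too.

It is known that the choice of integer variables affects tree size. Dash et al. (2018) show that branching in a binary extended formulation can give smaller trees. Dey et al. (2021) show that every binary program has an extended formulation with a tree of linear size. Dadush and Tiwari (2020) prove exponential lower bounds for general disjunctions, including one for a compact mixed-integer program. These works design the formulation for the purpose. We are not aware of an earlier bound relating the tree sizes of LAEB and ALAEB in either direction.

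Our proofs use several known ideas. Repeating only the smaller of two subtrees is standard for decision trees and tree-like proofs (Ehrenfeucht and Haussler, 1989; Beame and Pitassi, 1996). The recurrence for a variable with unequal gains on its two branches was studied by Le Bodic and Nemhauser (2017). For general disjunctions we use the midpoint argument of Dey et al. (2023), applied to a hiding set in the sense of Kaibel and Weltge (2015). Our last adversary argument is in the style of bounds for the pigeonhole principle (Iwama and Miyazaki, 1999; Dantchev and Riis, 2001).

### 1.2 Our Contribution

All results concern the smallest trees that prove optimality without additional cuts, for capacity $Q\ge2$.

- Every ALAEB tree can be converted into an LAEB tree of quasi-polynomial size (Theorem 1).
- For fixed $Q$, the exponent of this conversion is optimal, including its leading constant (Theorem 2). The constant is governed by the root of $\lambda^Q=\lambda+1$, which is the golden ratio for $Q=2$.
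- No comparable conversion exists in the other direction. One LAEB branching can replace $2^{\Theta(n\log n)}$ ALAEB leaves, and $2^{\Theta(n)}$ leaves for single-point windows (Theorems 3 and 4).
- For single-point windows, the exponential lower bound holds for arbitrary integer disjunctions on location arcs.

Section 2 defines the formulations and trees. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the electronic companions.

## 2 MILP Formulations

Request $i\in R=\{1,\dots,n\}$ has a party size $q_i\ge1$, a pick-up $i^+$, a delivery $i^-$ and a ride time limit $L_i$. We call the $2n$ pick-ups and deliveries *stops*. The *locations* are the stops and the depot $0$, where $K$ vehicles of capacity $Q$ start at time $0$.

Stop $j$ has a service time $s_j$ and a window $[e_j,\ell_j]$. The windows are assumed to leave enough time for travel from and to the depot. Travel times $\bar t_{ij}$ and costs $\bar c_{ij}$ are nonnegative and satisfy the triangle inequality. An instance has *fixed times* if every window is a single point and $s_i+\bar t_{ij}>0$ for all distinct stops $i,j$.

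### 2.1 The LAEB and ALAEB Formulations

An *event* $(j,S)$ consists of a stop $j$ and the set $S$ of other requests on board. These requests and the request of $j$ must fit into the vehicle together. One further event represents the empty vehicle at the depot.

An event arc leads to the next event of a vehicle. The vehicle delivers a request on board, picks up a request that is not on board, or returns empty to the depot. There is no arc from $i^-$ to $i^+$. Arcs from $i$ to $j$ are deleted if $e_i+s_i+\bar t_{ij}>\ell_j$. Deleting further arcs that lie on no feasible vehicle route affects none of our results.

Let $(V,A)$ be this graph, and let $A_{ij}$ be the set of event arcs from location $i$ to location $j$. With $\bar M_{ij}\ge\ell_i+s_i+\bar t_{ij}-e_j$, the common relaxation minimizes $\sum_{i,j}\bar c_{ij}\bar x_{ij}$ over $x\ge0$ subject to

$$
\begin{aligned}
&\bar x_{ij}=\sum_{a\in A_{ij}}x_a &&\text{for all locations } i\ne j, &&(1)\\
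&\sum_{a\in\delta^{in}(v)}x_a=\sum_{a\in\delta^{out}(v)}x_a &&\text{for all } v\in V, &&(2)\\
&\sum_j\bar x_{ji^+}=1 &&\text{for all } i\in R, &&(3)\\
&\sum_j\bar x_{0j}\le K, && &&(4)\\
&\bar B_j\ge\bar B_i+s_i+\bar t_{ij}-\bar M_{ij}(1-\bar x_{ij}) &&\text{for all stops } i\ne j, &&(5)\\
&e_j\le\bar B_j\le\ell_j,\qquad \bar B_{i^-}-\bar B_{i^+}-s_{i^+}\le L_i &&\text{for all stops } j \text{ and } i\in R. &&(6)
\end{aligned}
$$

Let $\mathcal P$ be the projection of the feasible region onto $x$. LAEB requires $x$ to be binary, and ALAEB requires $\bar x$ to be binary. On $\mathcal P$ these requirements are equivalent (Gaul et al., 2025, Section 2.4). We write $Z$ for the common optimal value, with $Z=\infty$ for infeasible instances.

### 2.2 Branch-and-Bound Trees

A subset of $\mathcal P$ is *prunable* if all its points cost at least $Z$. In particular, the empty set is prunable. A tree starts from $\mathcal P$ and splits each inner node into two children, and all its leaves must be prunable. We consider the least number of leaves under three kinds of splits:

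- $\beta_E$, for splits $x_a=0$ or $x_a=1$ (*event trees*, as in LAEB);
- $\beta_L$, for splits $\bar x_{ij}=0$ or $\bar x_{ij}=1$ (*location trees*, as in ALAEB);
- $\beta_D$, for splits $\pi^\top\bar x\le\pi_0$ or $\pi^\top\bar x\ge\pi_0+1$ with arbitrary integral $\pi,\pi_0$.

A split may be used whether or not it cuts off the current LP optimum. Clearly $\beta_D\le\beta_L$. All three numbers equal $1$ if the root is prunable, and are at least $2$ otherwise.

## 3 Theoretical Analysis

Throughout, $Q\ge2$ and $\lambda$ is the unique root greater than $1$ of $\lambda^Q=\lambda+1$. For $Q=2,3,6$, it is about $1.618$, $1.325$ and $1.135$.

A location variable is a sum of up to $n^{Q-1}$ event variables. Replacing each location branching directly by event branchings can therefore enlarge a tree exponentially in its depth. The first theorem avoids this.

**Theorem 1.** *Every instance satisfies $\beta_E\le\beta_L^{\,1+\log_\lambda n}$.*

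The proof is in electronic companion B. A branching on $\bar x_{ij}$ can be imitated in two ways. One repeats the subtree for $\bar x_{ij}=1$ up to $n^{Q-1}$ times. The other uses a degree equation and repeats the subtree for $\bar x_{ij}=0$ up to $n^Q$ times. Choosing between them gives the equation for $\lambda$.

An event tree need not imitate the location tree node by node, so one might expect a better exponent. The next theorem rules this out.

**Theorem 2.** *For all integers $Q\ge2$, $m\ge2$ and $p\ge1$, there is a feasible instance with fixed times, unit party sizes, symmetric costs and $n\le(9Q+6)mp$ requests such that*
$$2\le\beta_L\le\lambda^{(Q-1)(p+1)}\qquad\text{and}\qquad\beta_E\ge m^{(Q-1)p}.$$

The proof is in electronic companion C. We now turn to the opposite direction, beginning with upper bounds.

**Theorem 3.** *Every instance satisfies $\beta_L\le(2n+1)^{2n}$. Every instance with fixed times satisfies $\beta_L\le4n\,\beta_E^{\,2n}+1$.*

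The proof is in electronic companion D. Both bounds come from enumerating routes. Up to the constant in the exponent, they cannot be improved even when LAEB needs only one branching.

**Theorem 4.** *For all integers $Q\ge2$ and $N\ge13$, there are two feasible instances with $n=14N+71$ requests, unit party sizes, eleven vehicles and $\beta_E=2$ such that:*

1. *the first has fixed times and symmetric costs, and $\beta_L\ge\beta_D\ge2^N$;*
2. *the second satisfies $\beta_L\ge\Delta^\Delta$, where $\Delta=\lfloor(N-3)/10\rfloor$.*

The proof is in electronic companion E. Together, the four theorems determine both worst-case exponents.

**Corollary 5.** *Fix $Q\ge2$. Over instances with at most $n$ requests whose root is not prunable, the largest values of the two ratios are as follows.*

| Ratio | Fixed times | Arbitrary windows |
|---|---|---|
| $\log\beta_E/\log\beta_L$ | $\log_\lambda n+O(\log\log n)$ | $\log_\lambda n+O(\log\log n)$ |
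| $\log\beta_L/\log\beta_E$ | $\Theta(n)$ | $\Theta(n\log n)$ |

*Proof.* Theorem 1 bounds the first row by $1+\log_\lambda n$. For the lower bound, apply Theorem 2 with $p=\lceil\log n\rceil$ and $m=\lfloor n/((9Q+6)p)\rfloor$. The ratio is at least
$$\frac p{p+1}\log_\lambda m=\log_\lambda n-O(\log\log n).$$
The second row follows from Theorems 3 and 4, since $\beta_E\ge2$. ∎

We note three consequences.

- For fixed $Q$, a polynomial ALAEB tree guarantees an LAEB tree with $n^{O(\log n)}$ leaves, and $n^{\Omega(\log n)}$ leaves are sometimes needed. A constant-size LAEB tree does not even guarantee a subexponential ALAEB tree.
- With fixed times, every point of $\mathcal P$ decomposes into feasible routes that cover each request with total mass one. The relaxation is then as strong as the set partitioning relaxation. Hence Theorem 4(1) also applies to branch-and-price without cuts, as long as it branches on integer combinations of location arcs.
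- The valid inequalities of Gaul et al. (2025, Section 4.2) do not affect the bounds for fixed times. There are no time-infeasible paths to cut off. For each vehicle sharing or incompatibility inequality, there is a request such that a route contributes at most one if it serves that request, and zero otherwise. These inequalities therefore already hold on $\mathcal P$.

## 4 Conclusion

LAEB and ALAEB share a relaxation, and neither always has the smaller tree. Their worst cases are very different. The gain from aggregation is at most quasi-polynomial, with optimal exponent $(1+o(1))\log_\lambda n$ for fixed capacity. The loss can be exponential with fixed times and superexponential in general. This supports the preference for LAEB that Gaul et al. reached by experiment.

Our bounds concern exact proofs of optimality, and the lower bounds use constructed instances. They do not address the effort of finding a small tree or the effect of general-purpose cuts. The instances of Theorem 4 contain three long rides, so a natural next step is the comparison when each ride passes only a bounded number of stops. The leading constants in the second row of Corollary 5 also remain open.

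## References

Beame, P., Pitassi, T. (1996). Simplified and improved resolution lower bounds. *FOCS*.

Cordeau, J.-F. (2006). A branch-and-cut algorithm for the dial-a-ride problem. *Operations Research* 54.

Dadush, D., Tiwari, S. (2020). On the complexity of branching proofs. arXiv:2006.04124.

Dantchev, S., Riis, S. (2001). Tree resolution proofs of the weak pigeon-hole principle. *IEEE Conference on Computational Complexity*.

Dash, S., Günlük, O., Hildebrand, R. (2018). Binary extended formulations. arXiv:1801.01208.

Dey, S. S., Dubey, Y., Molinaro, M. (2023). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198.

Dey, S. S., Dubey, Y., Molinaro, M., Shah, P. (2021). A theoretical and computational analysis of full strong-branching. arXiv:2110.10754.

Ehrenfeucht, A., Haussler, D. (1989). Learning decision trees from random examples. *Information and Computation* 82.

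Gaul, D., Klamroth, K., Pfeiffer, C., Schulz, A., Stiglmayr, M. (2025). A tight formulation for the dial-a-ride problem. *European Journal of Operational Research*, doi:10.1016/j.ejor.2024.09.028. Preprint on arXiv, 2023.

Gaul, D., Klamroth, K., Stiglmayr, M. (2022). Event-based MILP models for ridepooling applications. *European Journal of Operational Research* 301.

Golak, J., Schulz, A. (2026). Ride-time inequalities for the event-based formulation of the dial-a-ride problem. arXiv:2611.12134.

Iwama, K., Miyazaki, S. (1999). Tree-like resolution is superpolynomially slower than DAG-like resolution for the pigeonhole principle. *ISAAC*.

Kaibel, V., Weltge, S. (2015). Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154.

Le Bodic, P., Nemhauser, G. (2017). An abstract model for branching and its application to mixed integer programming. *Mathematical Programming* 166.

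Ropke, S., Cordeau, J.-F., Laporte, G. (2007). Models and branch-and-cut algorithms for pickup and delivery problems with time windows. *Networks* 49.

# Electronic Companions

## A Notation and Basic Properties

A *tour* is a directed cycle of the event graph through the depot. By (2), every $x\in\mathcal P$ is a nonnegative combination of tours and of cycles that avoid the depot. We call the coefficients *masses*. With fixed times, time increases along every arc between stops, so only tours occur.

A *fan* on $k$ variables branches on them one after another, always continuing in the child with value $0$. It ends in $k$ nodes in which some variable is $1$, and one node in which all are $0$.

**Lemma 6.** *For $x\in\mathcal P$ and every stop $j$, we have $\sum_i\bar x_{ij}=\sum_i\bar x_{ji}=1$. Every set $A_{ij}$ has at most $n^{Q-1}$ arcs. At most $n^Q$ arcs leave the events at a given stop, and at most $n^Q$ enter them.*

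*Proof.* For pick-ups, the equations follow from (2) and (3). Now consider the set of events after which request $i$ is on board. The arcs entering this set are exactly those into events at $i^+$. The arcs leaving it are exactly those into events at $i^-$. Flow conservation gives the equations for $i^-$.

A stop has at most $\sum_{k\le Q-1}\binom{n-1}k\le n^{Q-1}$ events. An arc leaving or entering a given event is determined by the location at its other end, which gives the bound on $|A_{ij}|$.

For a given event and direction, each of the other $n-1$ requests offers at most one such location. The event's own request and the depot together offer at most one more. This gives the bounds $n^Q$. ∎

In particular, all $x_a$ and $\bar x_{ij}$ lie in $[0,1]$. Hence the nodes of event trees and location trees are faces of $\mathcal P$, possibly empty.

All our constructions use the following setting.

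- Parties have size one and service times are zero. Travel between distinct locations takes one time unit.
- Windows have positive integer endpoints. Ride time limits and the planning horizon are too large to bind.
- Exactly $K$ pick-ups take place at time $1$, and all other stops are later.
- Some location arcs are declared *permitted* and given integer weights $w_{ij}$.

A point $x\in\mathcal P$ is *permitted* if $\bar x$ vanishes on all other arcs. Its weight is $w(x)=\sum w_{ij}\bar x_{ij}$.

If times are fixed, (5) and (6) impose no further restriction in this setting. Indeed, (5) holds at $\bar x_{ij}=0$. If $A_{ij}\ne\emptyset$, it also holds at $\bar x_{ij}=1$, and hence in between.

**Lemma 7.** *Suppose that a permitted binary point exists, and let $W$ be the least weight of such a point. There are positive integer costs satisfying the triangle inequality such that:*

1. *a face of $\mathcal P$ is prunable if all its permitted points have weight at least $W$;*
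2. *a set containing a permitted point of weight less than $W$ is not prunable.*

*With fixed times, the costs can be chosen symmetric.*

*Proof.* Give every other arc the integer weight $\Gamma\ge1$, where $\Gamma\ge|w_{ij}|$ for all permitted arcs. Since $\mathcal P$ has finitely many vertices, we can take $\Gamma$ so large that every vertex that is not permitted has weight at least $W$. Put $\bar c_{ij}=3\Gamma+w_{ij}$ for $i\ne j$. These costs lie in $[2\Gamma,4\Gamma]$, so they satisfy the triangle inequality.

The $K$ stops at time $1$ can be entered only from the depot. By (4) and Lemma 6, every $x\in\mathcal P$ therefore satisfies $\sum\bar x_{ij}=2n+K$. Its cost is $w(x)+3\Gamma(2n+K)$.

Binary points are vertices, so $Z=W+3\Gamma(2n+K)$. This gives the second assertion. The first follows because a nonempty face attains its minimum at a vertex of $\mathcal P$.

With fixed times, at least one of $A_{ij}$ and $A_{ji}$ is empty. The cost of an unused direction can be set equal to that of the opposite direction. ∎

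## B Proof of Theorem 1

Put $\alpha=\log_\lambda n$. Say that a tree *solves* $F\subseteq\mathcal P$ if all its leaves are prunable when it is started from $F$. Such a tree also solves every subset of $F$.

We show by induction on $b$ that a set solved by a location tree with $b$ leaves is solved by an event tree with at most $b^{1+\alpha}$ leaves. This is clear for $b=1$.

Otherwise, let the root branch on $\bar x_{ij}$. Let $b_0$ and $b_1$ be the numbers of leaves below the children with values $0$ and $1$. By induction, these children are solved by event trees $T_0$ and $T_1$ with at most $b_0^{1+\alpha}$ and $b_1^{1+\alpha}$ leaves. Since $b_0+b_1=b$ and $\lambda^{1-Q}+\lambda^{-Q}=1$, one of the following cases applies.

*Case 1: $b_1\le\lambda^{1-Q}b$.* Use a fan on $A_{ij}$. Where one variable is $1$, we have $\bar x_{ij}=1$ and attach $T_1$. Where all are $0$, we attach $T_0$. By Lemma 6 and $\lambda^\alpha=n$, the number of leaves is at most
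$$n^{Q-1}b_1^{1+\alpha}+b_0^{1+\alpha}\le b_1b^\alpha+b_0b^\alpha=b^{1+\alpha}.$$

*Case 2: $b_0\le\lambda^{-Q}b$.* If $i$ is a stop, use a fan on the arcs outside $A_{ij}$ that leave events at $i$. If $i$ is the depot, use the arcs outside $A_{ij}$ that enter events at $j$. By Lemma 6, these are at most $n^Q$ variables, and their sum is $1-\bar x_{ij}$. Attach $T_0$ where one of them is $1$, and $T_1$ where all are $0$. The number of leaves is at most
$$n^Qb_0^{1+\alpha}+b_1^{1+\alpha}\le b_0b^\alpha+b_1b^\alpha=b^{1+\alpha}.\qquad∎$$

## C Proof of Theorem 2

We build a block in which one location branching raises the bound by $Q-1$ on one side and by $Q$ on the other. We then multiply most requests by $m$, so that an event tree pays a factor $m$ for each unit of gain.

**Step 1: The basic block.** There are three shared requests $r_1,r_2,r_3$. For each $h\in\{1,2,3\}$, there are private requests $o_h,u_h,u'_h$ and $d_{h,1},\dots,d_{h,Q-1}$. The stops take place at times $1,4,7,\dots$ in the order
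$$o_h^+,\ o_h^-,\ d_{h,1}^+,\dots,d_{h,Q-1}^+,\ u_h^+,\ u_h^-,\ r_1^+,\ r_1^-,\ r_2^+,\ r_2^-,\ r_3^+,\ r_3^-,\ {u'_h}^+,\ {u'_h}^-,\ d_{h,1}^-,\dots,d_{h,Q-1}^-.$$

Let $\tau(h,S)$ be the tour serving the private requests of $h$ and the requests $r_k$ with $k\in S$. Its load never exceeds $Q$. We write sets as strings of digits and permit the arcs of the following ten tours.

| $h$ | Sets $S$ of weight $0$ | Other sets $S$ |
|---|---|---|
| $1$ | $\emptyset$, $12$ | $1$ (weight $Q$) |
| $2$ | $\emptyset$, $23$ | $2$ (weight $Q$) |
| $3$ | $\emptyset$, $13$ | $3$ (weight $Q-1$), $123$ (weight $Q$) |

These tour weights arise from the following arc weights, all others being zero:

- $Q$ on $(r_1^-,{u'_1}^+)$, $(r_2^-,{u'_2}^+)$ and $(r_1^-,r_2^+)$;
- $-Q$ on $(r_2^-,{u'_1}^+)$;
- $Q-1$ on $(u_3^-,r_3^+)$.

There are no further permitted tours. A tour starting with $o_h$ picks up the requests $d_{h,k}$ and serves $u_h$. It must then serve $u'_h$ in order to deliver them. The permitted paths from $u_h^-$ to ${u'_h}^+$ are exactly those in the table.

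We use four ways to serve the block:
$$
\begin{aligned}
y^1&=\tau(1,12)+\tau(2,\emptyset)+\tau(3,3),\\
y^2&=\tau(1,1)+\tau(2,23)+\tau(3,\emptyset),\\
y^3&=\tau(1,\emptyset)+\tau(2,2)+\tau(3,13),\\
z&=\tfrac12\bigl(\tau(1,\emptyset)+\tau(1,12)+\tau(2,\emptyset)+\tau(2,23)+\tau(3,\emptyset)+\tau(3,13)\bigr).
\end{aligned}
$$
Their weights are $Q-1$, $Q$, $Q$ and $0$. Every tour of $z$ occurs in some $y^k$. The *key arc* of the block is $\kappa=(u_2^-,{u'_2}^+)$.

**Step 2: Multiplying requests.** We multiply the $3Q+2$ requests $d_{h,k}$, $r_1,r_2,r_3$, $u_1$ and $u_3$. Each such request $b$ is replaced by copies $b_1,\dots,b_m$ with the same times. We permit the arcs of the ten tours for every choice of copies, with the same weights. Call these tours *main tours*.

For each multiplied $b$ and each $k=1,\dots,m-1$, add two new requests $f_k,f'_k$. Permit, with weight zero, the arcs of the two *side tours*
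$$0,\ f_k^+,\ b_j^+,\ f_k^-,\ {f'_k}^+,\ b_j^-,\ {f'_k}^-,\ 0\qquad(j\in\{k,k+1\}).$$
The stop $f_k^+$ is at time $1$. The stops $f_k^-$ and ${f'_k}^+$ are one and two time units after $b_j^+$. The stop ${f'_k}^-$ is one unit after $b_j^-$. The load is at most two.

Every permitted tour is a main tour or a side tour. To see this, note that $f_k^-$ can be entered only from the simultaneous pick-ups of copies of $b$. Similarly, ${f'_k}^-$ can be entered only from their simultaneous deliveries. This forces every tour starting with $f_k^+$ to be a side tour. A tour starting with $o_h^+$ cannot enter $f_k^-$, so it visits no stop of $f_k$ or $f'_k$. By Step 1, it is a main tour.

The instance consists of $p$ such blocks, with no permitted arcs between blocks and with costs from Lemma 7. It has
$$n=p\bigl((3Q+2)(3m-2)+7\bigr)\le(9Q+6)mp$$
requests.

Let $\sigma$ choose one copy of each multiplied request in each block. Side tours can serve all remaining copies of $b$: tour $k$ takes $b_k$ if $k$ is smaller than the chosen index, and $b_{k+1}$ otherwise. Thus $\sigma$ turns $y^1,y^2,y^3,z$ into four flows serving a multiplied block. Picking one of them in each block gives a permitted point of $\mathcal P$.

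**Step 3: A small location tree.** Decompose a permitted point into tours and fix a block. Let $\mu(h,S)$ be the total mass of main tours of type $\tau(h,S)$. For each $h$, these masses sum to one. The side tours of a multiplied request have total mass $m-1$, so main tours serve its copies with total mass one.

The block always has nonnegative weight. Fixing its key arc gives more.

- Suppose $\bar x_\kappa=1$. Then $\mu(2,\emptyset)=1$, so covering $r_2$ gives $\mu(1,12)+\mu(3,123)=1$. This exhausts $r_1$. Covering $r_3$ then gives $\mu(3,3)+\mu(3,123)=1$. The block has weight at least $Q-1$.
- Suppose $\bar x_\kappa=0$. Then $\mu(2,2)+\mu(2,23)=1$, which exhausts $r_2$. Covering $r_1$ gives $\mu(1,1)+\mu(3,13)=1$, while $r_3$ gives $\mu(2,23)+\mu(3,13)\le1$. Hence $\mu(1,1)+\mu(2,2)\ge1$. The block has weight at least $Q$.

Using $y^1$ in every block shows that $W=(Q-1)p$. Using $z$ in every block shows that the root is not prunable.

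Branch on the key arcs in turn, and stop once the guaranteed weights add up to at least $W$. This happens after at most $p$ branchings, and the leaves are prunable by Lemma 7. If weight $\omega$ is still missing, the number $\Phi(\omega)$ of leaves satisfies
$$\Phi(\omega)=1\quad(\omega\le0),\qquad\Phi(\omega)=\Phi(\omega-Q+1)+\Phi(\omega-Q)\quad(\omega\ge1).$$
Since $\lambda+1=\lambda^Q$, induction gives $\Phi(\omega)\le\lambda^{\omega+Q-1}$ for all integers $\omega\ge1-Q$. Therefore $\beta_L\le\lambda^{(Q-1)(p+1)}$.

**Step 4: Every event tree is large.** An event arc of a block is *$\sigma$-critical* if the four flows given by $\sigma$ do not all agree on it. It is *critical* if it is $\sigma$-critical for some $\sigma$. Let $\nu(a)$ be the number of multiplied requests of which a copy appears in one of the two events of $a$. We need three facts.

(i) *If $a$ is not $\sigma$-critical, the common value of the four flows on $a$ is $0$ or $1$.* This holds because $y^1$ is binary.

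(ii) *If $a$ is $\sigma$-critical, all copies appearing in $a$ are chosen by $\sigma$, and some $y^k$ satisfies $y^k_a=1$ and $w(y^k)\le\nu(a)$.*

The flows differ only on the parts of main tours from $u_h^-$ to ${u'_h}^+$. There, $Q-1$ copies of the requests $d_{h,k}$ are on board. If $a$ lies over the key arc, take $y^1$. Otherwise, one end of $a$ is at a copy of $u_1$, $u_3$, $r_1$, $r_2$ or $r_3$, so $\nu(a)\ge Q$. Any $y^k$ that uses $a$ will then do. One exists because every tour of $z$ occurs in some $y^k$.

(iii) *If $a$ is critical but not $\sigma$-critical, its common value is $0$.*

Let $a$ be $\sigma'$-critical. It lies on no side tour. If a flow for $\sigma$ used $a$, then $\sigma$ and $\sigma'$ would agree on all copies appearing in $a$. The four values on $a$ would be the same for both choices, so $a$ would be $\sigma$-critical.

Now take any event tree. For each $\sigma$, we walk from the root to a leaf. Initially, all blocks are *open*. At a node that branches on $x_a$, proceed as follows.

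- If $a$ involves requests of different blocks, take the value $0$.
- If its block is open and $a$ is not $\sigma$-critical, take the common value from (i).
- If its block is open and $a$ is $\sigma$-critical, take the value $1$. The arc $a$ then *settles* the block with a flow $y^k$ from (ii).
- If its block is already settled with $y^k$, take the value $y^k_a$.

Form a point from $z$ in the open blocks and the selected flows $y^k$ in the settled blocks. It satisfies every decision of the walk, so it belongs to the leaf. As the leaf is prunable, this point has weight at least $W$. By (ii), the values $\nu(a)$ of the settling arcs sum to at least $W$.

By (iii), the settling arc of a block is the first critical arc of that block that is fixed to $1$ on the path. The block stays open if there is no such arc. This description does not involve $\sigma$.

Hence the leaf determines the settling arcs, and through them at least $W$ entries of $\sigma$. Each leaf is therefore reached by at most a fraction $m^{-W}$ of all choices $\sigma$. Thus $\beta_E\ge m^W=m^{(Q-1)p}$. ∎

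## D Proof of Theorem 3

For the first bound, process the $2n$ stops in turn. At each stop, use a fan on its $2n$ outgoing location arcs. This gives at most $(2n+1)^{2n}$ leaves. In a nonempty leaf, Lemma 6 makes all of $\bar x$ binary, so the leaf is prunable.

Now assume fixed times and take an event tree with $\beta_E$ leaves. For each of its $\beta_E-1$ inner nodes, mark a stop at one end of the branching arc.

We build a location tree that traces the routes through the marked stops in a fixed order, skipping stops on routes already traced. A trace starts with the path consisting of its marked stop. We extend this path backwards by fans on incoming arcs until it reaches the depot. We then extend it forwards by fans on outgoing arcs until it reaches the depot again. Empty nodes at the end of a fan become leaves. By Lemma 6, these include the node in which all variables of the fan are $0$.

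At a nonempty node, the traced paths have no stop in common, and each visits its stops in order of time. A node at which a fan starts is therefore determined by two pieces of information:

- the current direction of tracing;
- for each stop, the number of the path containing it, or $0$ if there is none.

There are at most $2\beta_E^{2n}$ such nodes, and each fan has at most $2n$ inner nodes. The tree thus has at most $4n\beta_E^{2n}+1$ leaves.

Consider a nonempty leaf. Starting from the depot, the locations of a traced route determine its events one after another. Each event arc of this route has value $1$. All other event arcs with an end at one of its stops have value $0$. Consequently, every branching variable of the event tree is constant and binary on our leaf. Our leaf is contained in a leaf of the event tree, and so it is prunable. ∎

## E Proof of Theorem 4

We force one customer to split equally between two routes in every permitted point of weight zero. An event variable detects this split. Additional vehicles fill up the flow between parts of the network, which conceals the split from the location variables.

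**Step 1: The instances.** There are three *long* requests $X,Y,Y'$. Every other request $u$ is *short*: the only permitted arc out of $u^+$, and the only one into $u^-$, is $(u^+,u^-)$. We treat a short request as a single node, so an arc from $u$ to $v$ means $(u^-,v^+)$.

Take four short requests $g_1,\dots,g_4$. Let $H$ be the acyclic digraph formed by the six arc-disjoint paths
$$X^+g_1g_2X^-,\quad X^+g_3g_4X^-,\quad Y^+g_1Y^-,\quad Y^+g_2Y^-,\quad {Y'}^+g_3{Y'}^-,\quad {Y'}^+g_4{Y'}^-.\tag{7}$$
Seven nodes of $H$ have two outgoing arcs, and seven have two incoming arcs. All other in-degrees and out-degrees are zero.

A *switch* consists of $N+4$ short requests: entries $0$ and $1$, exits $0$ and $1$, and $N$ inner requests. Its *links* are all arcs from an entry or inner request to a different request that is inner or an exit.

Introduce a switch $S^+(v)$ for each node $v$ of $H$ with outgoing arcs, and a switch $S^-(v)$ for each node with incoming arcs. Add eight short requests $o_0,\dots,o_7$. This gives $14(N+4)+15=14N+71$ requests.

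The *frame* consists of the arcs $(u^+,u^-)$ of all short requests and the following arcs:

- from the depot to $X^+,Y^+,{Y'}^+,o_0,\dots,o_7$;
- from $X^-,Y^-,{Y'}^-,o_0$ to the depot;
- for each $S^+(v)$, from $v$ to entry $0$, and from one of $o_1,\dots,o_7$ to entry $1$, using each of these requests once;
- for each $S^-(v)$, from exit $0$ to $v$, and from exit $1$ to the depot;
- for each arc $(v,v')$ of $H$, from an exit of $S^+(v)$ to an entry of $S^-(v')$, using each such exit and entry once.

There are also three *reserve arcs*:

- from ${Y'}^+$ to ${Y'}^-$;
- from $o_0$ to entry $0$ of $S^+({Y'}^+)$;
- from exit $0$ of $S^-({Y'}^-)$ to the depot.

We permit the frame, the links and the reserve arcs. The arc $({Y'}^+,{Y'}^-)$ has weight $1$, and all other permitted arcs have weight $0$.

The long requests and $o_0,\dots,o_7$ are picked up at time $1$, so $K=11$. The requests $o_k$ are delivered at time $2$. The switches, the requests $g_k$ and the long deliveries then receive disjoint time intervals, in a topological order of the frame connections between them. Within a switch, the entries come first, then the inner requests, and then the exits.

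All stops except those of inner requests have single-point windows. The two instances differ only in the inner requests.

- In the first instance, the inner requests of a switch are numbered $1,\dots,N$ and follow one another at fixed times.
- In the second, their $2N$ stops share one window containing $2N$ integer times. They can thus be served in any order.

A *setting* of a switch is a pair of disjoint link paths from the entries to the exits that cover the switch and respect its windows. It is *straight* if entry $0$ is joined to exit $0$, and *crossed* otherwise. Both kinds exist.

A *configuration* is the incidence vector of the frame together with one setting of every switch. Every configuration admits times satisfying (5) and (6), although it may separate a long pick-up from its delivery.

**Step 2: One event branching suffices.** Let $a^*$ be the event arc from $(g_1^+,\{X\})$ to $(g_1^-,\{X\})$. Decompose a permitted point into cycles. Those avoiding the depot stay within one switch. Hence the long requests and the requests $g_k$ are served only by tours.

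A tour carries at most one long request. A tour carrying $X$ follows a path of $H$ from $X^+$ to $X^-$, so it serves either $g_1,g_2$ or $g_3,g_4$. The mass of the first kind is $x_{a^*}$. A tour carrying $Y$ serves $g_1$ or $g_2$. A tour carrying $Y'$ serves $g_3$ or $g_4$, unless it uses $({Y'}^+,{Y'}^-)$.

If $x_{a^*}=1$, the tours carrying $X$ exhaust $g_1$ and $g_2$. Then $Y$ cannot be served, so there is no such permitted point. If $x_{a^*}=0$, they exhaust $g_3$ and $g_4$. Then $({Y'}^+,{Y'}^-)$ has flow one, and the weight is $1$.

A permitted binary point exists. Set the switches so that $X$ follows $X^+g_3g_4X^-$ and $Y$ follows $Y^+g_1Y^-$. These routes share no switch. Set the other switches arbitrarily. Then replace the frame arcs out of ${Y'}^+$, into ${Y'}^-$ and out of $o_0^-$ by the three reserve arcs. The eight vehicles without a long request serve all remaining short requests and return to the depot.

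Thus $W=1$, and Lemma 7 gives $\beta_E\le2$. The lower bounds below imply that the root is not prunable, so $\beta_E=2$.

**Step 3: Midpoints of configurations.** Two settings of a switch *mix* if the sum of their incidence vectors is also the sum of four link paths, one from each entry to each exit. In particular, a straight and a crossed setting mix.

**Lemma 8.** *If the settings of two configurations $C,C'$ mix in every switch, then there is a permitted $x\in\mathcal P$ of weight $0$ with $\bar x=(C+C')/2$.*

*Proof.* We form the following tours. Inside each switch they use the four given paths.

- For each path in (7), take a tour of mass $1/2$ that carries its long request along that path. It enters each $S^+(v)$ on its way at entry $0$, and leaves each $S^-(v)$ at exit $0$.
- For each arc $(v,v')$ of $H$, take a tour of mass $1/2$ that starts with the request $o_k$ attached to $S^+(v)$. It enters this switch at entry $1$ and uses the frame arc belonging to $(v,v')$. It leaves $S^-(v')$ at exit $1$ and returns to the depot.
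- Serve $o_0$ alone with mass $1$.

All loads are at most two. Each of the four paths of each switch is used by exactly one tour, of mass $1/2$. Each frame arc receives total flow one. Hence $\bar x=(C+C')/2$, the weight is zero, and (2)–(4) hold. Constraints (5) and (6) are linear in $(\bar x,\bar B)$, so they hold for the average of the times of $C$ and $C'$. ∎

**Step 4: The first instance.** For $I\subseteq\{1,\dots,N\}$, let $C_I$ be the configuration in which every switch is straight and the path from entry $0$ serves exactly the inner requests in $I$.

Let $I\ne I'$, say $u\in I\setminus I'$. In each switch, $u$ lies on the path from entry $0$ to exit $0$ in $C_I$, and on the path from entry $1$ to exit $1$ in $C_{I'}$. Exchange the parts of these two paths after $u$. This gives paths from entry $0$ to exit $1$ and from entry $1$ to exit $0$. Together with the two unchanged paths, they show that the settings mix.

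Take any tree of integer disjunctions on $\bar x$. The vector $C_I$ is integral, so it satisfies all branching inequalities on the path to some leaf. This holds whether or not $C_I$ is a feasible routing.

If $C_I$ and $C_{I'}$ reached the same leaf, their midpoint would satisfy these inequalities too. By Lemma 8, the leaf would contain a permitted point of weight $0$ and would not be prunable. Thus $\beta_D\ge2^N$.

**Step 5: The second instance.** We describe $\Delta^\Delta$ walks down an arbitrary location tree. A walk maintains a set of *accepted* links and a set of *refused* links, both initially empty.

The accepted links divide each switch into disjoint paths, called *pieces*. An isolated request counts as a piece. A link is *available* if

- it is not refused,
- it leads from the last request of one piece to the first request of another, and
- it does not join a piece containing an entry to a piece containing an exit.

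Only available links will be accepted or refused. Hence no piece contains both an entry and an exit. A link that is unavailable never becomes available again.

When the tree branches on a frame arc or an accepted link, the walk takes the value $1$. At an available link it has a *choice*: accept the link and take $1$, or refuse it and take $0$. At every other variable it takes $0$.

Each refusal of a link $(u,v)$ is followed by two checks. If $u$ now has $\Delta$ refused outgoing links, accept an available link from $u$ to an isolated inner request. If $v$ now has $\Delta$ refused incoming links, accept an available link from an isolated inner request to $v$. These extra acceptances need no move in the tree. They maintain the following invariant:

> The last request of every piece has fewer than $\Delta$ refused outgoing links, and the first has fewer than $\Delta$ refused incoming links.

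A sequence $(j_1,\dots,j_\Delta)\in\{1,\dots,\Delta\}^\Delta$ defines a walk with $\Delta$ rounds. In round $k$, the walk refuses at its first $j_k-1$ choices and accepts at the next one.

There are fewer than $\Delta^2$ refusals in total. Each of the two checks therefore causes fewer than $\Delta$ extra acceptances, and at most $3\Delta$ links are accepted altogether. So every switch always has at least $N-6\Delta\ge4\Delta+3$ isolated inner requests. In particular, the extra acceptances are always possible.

We claim that at every node of the walk, each switch has both a straight and a crossed setting that contain all accepted links and otherwise use only available links. Let $E_0,E_1$ be the pieces containing the entries. Let $F_0,F_1$ be the pieces containing the exits, in either order.

1. Join $E_1$ to $F_1$ through one isolated inner request. By the invariant, refusals exclude fewer than $2\Delta$ candidates.
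2. Join $E_0$ to $F_0$ through $2\Delta$ further isolated inner requests, chosen one after another. At each step, at most $2\Delta$ candidates have been used and fewer than $2\Delta$ are excluded by refusals. The resulting path has $2\Delta+1$ links that are not accepted.
3. Insert the remaining pieces into this path one at a time, each in place of a link that is not accepted. By the invariant, refusals block fewer than $2\Delta$ positions for a given piece. At least $2\Delta+1$ positions always exist.

Every added link joins two different pieces and is not refused. None joins an entry piece directly to an exit piece. This proves the claim.

The claim gives two configurations that satisfy all decisions of the walk and mix in every switch. By Lemma 8, the current node is not prunable. Hence no walk reaches a leaf before completing its rounds. As the tree is finite, every walk does complete them.

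Walks for different sequences separate at a node where one accepts and the other refuses. They therefore end in disjoint subtrees, and $\beta_L\ge\Delta^\Delta$. ∎
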